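\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb R}
\newcommand{\XX}{\mathcal X}
\newcommand{\EE}{\mathcal E}
\newcommand{\Sin}{S_{\rm in}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global Stabilization of an Age-Structured Chemostat with Substrate Dynamics from Arbitrarily Sparse Biomass Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an age-structured chemostat, with a finite maximal age and analytic kinetics, in which the population equation is coupled with a substrate equation. The target equilibrium may be open-loop unstable. The dilution rate is held constant over periods of length $T$, and the only measurement is one sample of the total biomass per period. The upper input bound must exceed every growth rate of the population, and the lower bound must be below the growth rates at all substrate levels between the target and the feed. For every $T$ outside a finite union of arithmetic progressions, a finite-dimensional controller achieves global exponential stabilization, provided that it may delay its samples by an arbitrarily small amount. Under the same assumptions, a second controller gives global exponential convergence while knowing nothing about the model except the target values of the input and output. We also show that exceptional periods do occur.
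\end{abstract}

\section{Introduction}

A chemostat is a bioreactor whose contents are replaced by fresh medium at a rate chosen by the operator. When reproduction and feeding depend on age, the population obeys the McKendrick-von Foerster partial differential equation (PDE), on which the dilution rate acts multiplicatively. Karafyllis, Malisoff, and Krstic \cite{KMK} studied this control system with the substrate concentration held constant. Using the strong ergodic theorem, they proved that a saturated logarithmic feedback of the sampled biomass is globally exponentially stabilizing, however long the sampling period is. Control Lyapunov functionals, and continuous-time controllers that estimate the equilibrium dilution rate, followed in \cite{KK17}.

The first problem left open in \cite{KMK} is the stabilization of the complete model of Toth and Kot \cite{TK06}, which adds an ordinary differential equation (ODE) for the substrate and which can have limit cycles. For special kernels that reduce this model to three ODEs, it was globally stabilized in \cite{KLKC} by a continuous-time feedback of both substrate and biomass, with no upper bound on the input. Well-posedness for general kernels was proved in \cite{KTK25}, where it is pointed out that the coupling destroys the structure needed for the ergodic theorem. Sufficient conditions for global stability under constant dilution are given in \cite{KTK26}. The last three papers use an unbounded age interval, whereas we keep the bounded one of \cite{KMK}. General sampled-data results for nonlinear infinite-dimensional systems, such as \cite{KM25}, require short sampling periods.

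Here we stabilize the complete model with general kernels, using the sensor and the actuator of \cite{KMK}: sparse biomass samples and a bounded, held dilution rate. The substrate is never measured, and we obtain the same type of stability estimate as in \cite{KMK}. The simplified plant of \cite{KMK} is an integrator together with stable dynamics, so a long wait between samples is harmless. The complete plant can have exponentially growing oscillations, which evolve without correction for a whole period and which the samples may miss altogether.

The proof has three main steps. First, the model of \cite{KMK} is the limit of the complete model at vanishing biomass. Hence, after the reactor has been flushed, the ergodic theorem and the feedback of \cite{KMK} bring every solution close to one known equilibrium near washout. Second, we steer from there to the target along the branch of equilibria. The sampled linearization can lose stabilizability on the way, and we cross such points along connecting trajectories. Third, a counting argument shows that suitable small delays of the samples expose every persistent deviation from the target. This tells the controller whether a flush is needed.

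Several of the tools have precedents. Steering along a path of steady states was used in continuous time in \cite{CT04}. The role of generic sample times in observability goes back to \cite{A81}. Our model-free controller searches through a countable list of candidates, as in \cite{M85}. Other borrowed arguments are credited where they are used.

\subsection*{Definitions and Notation}
We write $f[t]=f(t,\cdot)$, $\ip{g}{h}=\int_0^Ag(a)h(a)\dd a$, and $\hat g(\lambda)=\int_0^Ag(a)e^{-\lambda a}\dd a$. Kernels on $[0,A]$ are extended by zero, and $*$ is convolution. The Hilbert space $X=L^2(0,A)\times\R$ has norm $\|\cdot\|$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$, and ${\rm sat}$ is the projection of $\R$ onto $[D_{\min},D_{\max}]$. The positive constants $c$ and $C$ may change from line to line. A bounded operator is \emph{Schur} if its spectral radius is less than $1$. Such an operator is a strict contraction in an equivalent norm.

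\section{Main Results for the Controlled Model}

\subsection{Statement of Problem and Theorems}
The model is
\begin{align}
\frac{\partial f}{\partial t}(t,a)+\frac{\partial f}{\partial a}(t,a)&=-\big(\beta(a)+D(t)\big)f(t,a),\qquad 0<a<A,\label{pde}\\
f(t,0)&=\mu(S(t))\ip{k}{f[t]},\label{bc}\\
\dot S(t)&=D(t)\big(\Sin-S(t)\big)-\mu(S(t))\ip{q}{f[t]},\label{ode}
\end{align}
with the output $y(t)=\ip{p}{f[t]}$. Here $f$ is the age density, $S$ is the substrate concentration, $\Sin>0$ is the feed concentration, and $D(t)\in[D_{\min},D_{\max}]$ is the dilution rate, where $D_{\min}>0$.

The following assumptions are in force throughout. The maximal age $A$ is finite. The mortality $\beta$, birth modulus $k$, and consumption kernel $q$ are continuous and nonnegative, $k$ is Lipschitz, and neither $k$ nor $q$ is the zero function. The weight $p$ is continuous and positive on $[0,A]$. The kinetics $\mu$ is real analytic on a neighborhood of $[0,\Sin]$ and positive on $(0,\Sin]$, with $\mu(0)=0$. It need not be monotone, so Monod and Haldane kinetics are both covered. Equation \eqref{pde} is understood along characteristics, and the state $x=(f,S)$ lies in
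\[
\XX=\big\{(f,S)\in C^0([0,A];(0,\infty))\times(0,\Sin]:\ f(0)=\mu(S)\ip kf\big\}.
\]
Compactness of subsets of $\XX$ refers to the norm of $C^0\times\R$.

For $s\in(0,\Sin]$, the growth rate $r(s)\in\R$ is defined by the Lotka-Sharpe equation
\[
\mu(s)\ip{k}{\pi_s}=1,\qquad \pi_s(a)=\exp\Big(-r(s)a-\int_0^a\beta(l)\dd l\Big).
\]
It is analytic in $s$, and it is an increasing function of $\mu(s)$. We fix a target $S^*\in(0,\Sin)$ and assume:
\begin{itemize}
\item[(H1)] $r(s)>D_{\min}$ for all $s\in[S^*,\Sin]$, and $r(s)<D_{\max}$ for all $s\in(0,\Sin]$.
\end{itemize}
For each $s\in[S^*,\Sin)$, the constant input $r(s)$ has the equilibrium
\[
\bar x(s)=(\bar f_s,s),\qquad \bar f_s=\frac{r(s)(\Sin-s)}{\mu(s)\ip q{\pi_s}}\,\pi_s .
\]
We set $x^*=(f^*,S^*)=\bar x(S^*)$, $D^*=r(S^*)$, and $y^*=\ip p{f^*}$, and we measure deviations by
\[
w(f,S)=\max_{0\le a\le A}\big|\ln(f(a)/f^*(a))\big|+\big|\ln(S/S^*)\big| .
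\]

Let $K_s$, $Q_s$, and $P$ be the probability densities proportional to $k\pi_s$, $q\pi_s$, and $pf^*$, respectively, and let $\gamma(s)=(\Sin-s)\mu'(s)/\mu(s)$. The characteristic function at $\bar x(s)$ is
\[
\Delta_s(\lambda)=\big(\lambda+r(s)+r(s)\gamma(s)\big)\big(1-\hat K_s(\lambda)\big)+r(s)\gamma(s)\hat Q_s(\lambda).
\]
Let $\Lambda(s)$ be the finite set of its zeros with ${\rm Re}\,\lambda\ge0$. A period $T>0$ is \emph{resonant at $s$} if $e^{\lambda T}=e^{\lambda'T}$ for two distinct points $\lambda,\lambda'\in\Lambda(s)$. Our assumption on the sensor is:
\begin{itemize}
\item[(H2)] $\hat P$ has no zero in $\Lambda(S^*)$ and no zero on the imaginary axis.
\end{itemize}
This always holds for the total biomass $p\equiv1$; see Section \ref{disc}.

Let $0\le\eta<T$. A \emph{$(T,\eta)$-controller} is a deterministic rule that, in each step $i=0,1,\dots$, applies a constant input $D_i\in[D_{\min},D_{\max}]$ on $[iT,(i+1)T)$ and takes one sample $y(iT+\theta_i)$ with an \emph{offset} $\theta_i\in[0,\eta]$. The offset depends only on earlier samples, and $D_i$ depends only on samples taken at times $t\le iT$. The controller is \emph{finite-dimensional} if its memory consists of finitely many real variables and one variable with finitely many values. Our main theorem is:

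\begin{theorem}\label{th1}
Assume {\rm(H1)} and {\rm(H2)}. There is a set $\EE$, which is a finite (possibly empty) union of progressions $\{\tau,2\tau,3\tau,\dots\}$ with $\tau>0$, with the following property. For every positive $T\notin\EE$ and every $\eta\in(0,T)$, there exist a finite-dimensional $(T,\eta)$-controller, a constant $\sigma>0$, and a function $\kappa\in\mathcal K_\infty$ that is linear near $0$, such that every closed-loop solution with $x(0)\in\XX$ satisfies
\begin{equation}\label{main}
w(x(t))\le e^{-\sigma t}\kappa\big(w(x(0))\big)\quad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

In what follows, $\EE$ is the specific set constructed in Lemma \ref{exc}. The next theorem dispenses with knowledge of the model.

\begin{theorem}\label{th2}
Given numbers $0<\eta<T$, $0<D_{\min}<D^*<D_{\max}$, and $y^*>0$, there is a single $(T,\eta)$-controller with the following property. For every model and target that have these values of $D^*$ and $y^*$ and that satisfy {\rm(H1)}, {\rm(H2)}, and $T\notin\EE$, and for every $x(0)\in\XX$, the deviation $w(x(t))$ tends to zero exponentially.
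\end{theorem}

In Theorem \ref{th2}, the rate and the overshoot may depend on the model and on $x(0)$. Our last theorem explains the exceptional periods and the offsets. Call a solution in $\XX$ \emph{hidden} if $D\equiv D^*$ and $y(iT)=y^*$ for all $i\ge0$, but $w(x(t))$ does not tend to zero.

\begin{theorem}\label{th3}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{itemize}
\item[\rm(a)] If $T$ is resonant at $S^*$, then no way of choosing the inputs $D_i$, even with full knowledge of the state, gives \eqref{main} with $\sigma>0$ and $\kappa$ linear near $0$. Resonant periods exist for some models with Monod kinetics and $p\equiv1$.
\item[\rm(b)] If $T\notin\EE$, then a $(T,0)$-controller that achieves \eqref{main} for some $\sigma>0$ and $\kappa\in\mathcal K_\infty$ exists if and only if there is no hidden solution.
\end{itemize}
\end{theorem}

\subsection{Discussion on the Theorems}\label{disc}
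The set $\EE$ has finitely many points in each bounded interval, and consecutive samples are at least $T-\eta$ apart. Thus the sampling can be arbitrarily sparse. We impose no relation between $k$ and $q$, and no open-loop stability. The controller in Theorem \ref{th2} uses the same five numbers $T$, $D_{\min}$, $D_{\max}$, $D^*$, and $y^*$ as the one in \cite{KMK}, together with $\eta$.

For increasing $\mu$, (H1) says that $D_{\min}<D^*$ and that $D_{\max}$ exceeds the washout rate $r(\Sin)$. Assumption (H2) holds whenever $p_0(a)=p(a)\exp(-\int_0^a\beta)$ is nonincreasing. Indeed, write $p_0(a)=\nu([a,A])$ for a positive measure $\nu$ on $(0,A]$. If ${\rm Re}\,\lambda\ge0$ and $z=\lambda+D^*$, then $z\hat P(\lambda)$ is a positive multiple of $\int(1-e^{-za})\dd\nu(a)$, whose real part is positive.

Suppose that the input $D^*$ has a nonconstant periodic orbit on which $y$ takes the value $y^*$. This orbit gives a hidden solution whenever $T$ is a multiple of its period. Theorem \ref{th1} shows that arbitrarily small offsets remove all such obstructions, however complicated the open-loop dynamics are.

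The results have limitations. Assumption (H1) is stronger than the condition $D_{\min}<D^*<D_{\max}$ of \cite{KMK}, where $p$ is also allowed to vanish. We do not claim that stabilization is impossible at every point of $\EE$. Our controllers are existence constructions: they may flush most of the culture, and we give no bounds on their size or robustness margins.

\section{Background: Open-Loop Age-Structured Models}
Multiplying $f$ by $\exp(\int_0^a\beta)$, and dividing $k$, $q$, and $p$ by this factor, changes none of $y$, $w$, $r$, $K_s$, $Q_s$, and $P$. We therefore assume from now on that $\beta=0$. We also assume (H1) and (H2). Inputs are piecewise constant with values in $[D_{\min},D_{\max}]$. We write
\[
x_i=x(iT),\qquad u_i=D_i-D^*,\qquad v_i=\ln\big(y(iT+\theta_i)/y^*\big),
\]
and we define the period map $F$ by $x_{i+1}=F(x_i,D_i)$. With $b(t)=f(t,0)$, equation \eqref{pde} means
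\begin{equation}\label{char}
f(t,a)=\begin{cases}b(t-a)\exp\big(-\int_{t-a}^tD\big),&a\le t,\\[2pt] f(0,a-t)\exp\big(-\int_0^tD\big),&a>t.\end{cases}
\end{equation}
The \emph{$\varepsilon$-system} is \eqref{pde}-\eqref{ode} with $q$ replaced by $\varepsilon q$. If $(f,S)$ solves the original system and $\varepsilon>0$, then $(f/\varepsilon,S)$ solves the $\varepsilon$-system. The following basic facts are proved in Appendix \ref{a:basic}; compare \cite{KTK25}.

\begin{lemma}\label{basic}
Parts {\rm(a)-(c)} concern the $\varepsilon$-system with $\varepsilon\in[0,1]$, and {\rm(d)-(e)} the original system.
\begin{itemize}
\item[\rm(a)] Each $x(0)\in\XX$ and each input give a unique solution. It stays in $\XX$ for all $t\ge0$, and $y(t')\le Ce^{C(t'-t)}y(t)$ for $t'\ge t$.
\item[\rm(b)] For constant $D$ and fixed $t_1$, the pair $(b,S)\in C^0([0,t_1];\R^2)$ is a $C^2$ function of $(x(0),D,\varepsilon)$ on a neighborhood of $\XX\times[D_{\min},D_{\max}]\times[0,1]$ in $X\times\R^2$. So is $x(t)\in X$, with derivatives that are locally bounded uniformly in $t\in[0,t_1]$. For $t\ge A$, the derivative of $x(t)$ with respect to $x(0)$ is compact.
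\item[\rm(c)] If $r(S(t))\le r_0$ on $[t_0,t_1]$ and $f(t_0,a)\le Me^{-r_0a}$ for all $a$, then on $[t_0,t_1]$ we have $f(t,a)\le M\exp(-r_0a+\int_{t_0}^t(r_0-D))$. The same holds with all three inequalities reversed.
\item[\rm(d)] For every input, $w(x(t))\le C(1+w(x(0))+t)^2$.
\item[\rm(e)] Let $\sigma>0$. If $\rho$ is small enough and $\|x_i-x^*\|+|u_i|\le\rho e^{-\sigma iT}$ for all $i\ge0$, then $w(x(t))\le C_\sigma e^{-\sigma t}(\rho+w(x(0)))$ for all $t\ge0$.
\end{itemize}
\end{lemma}

We use the strong ergodic theorem \cite{I88} in the following form. The $L^1$ version is quoted in \cite[Lemma 3]{KMK}. It implies the $L^2$ version, because the boundary value of a solution is bounded by a multiple of its $L^1$ norm.

\begin{lemma}\label{erg}
Let $K$ be a continuous probability density on $[0,A]$, and let $V(t)$ be the semigroup on $L^2(0,A)$ defined by $\partial_t\phi+\partial_a\phi=0$ and $\phi(t,0)=\ip K{\phi[t]}$. Set $K^\sharp(a)=\int_a^AK$ and $\Pi(\phi)=\ip{K^\sharp}\phi/\ip{K^\sharp}1$. Then $\|V(t)\phi-\Pi(\phi)\|_{L^2}\le Ce^{-ct}\|\phi\|_{L^2}$.
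\end{lemma}

To linearize at $\bar x(s)$, write $x-\bar x(s)=(\bar f_s\phi,(\Sin-s)\psi)$ and $D=r(s)+u$. Omitting $s$ from the notation, we obtain
\[
\partial_t\phi+\partial_a\phi=-u,\qquad \phi(t,0)=\gamma\psi+\ip K\phi,\qquad \dot\psi=u-r(1+\gamma)\psi-r\ip Q\phi .
\]
For $u=0$, this defines a strongly continuous semigroup $U(t)$ on $X$, which is compact for $t\ge A$. Its generator is
\[
G(\phi,\psi)=\big(-\phi',\,-r(1+\gamma)\psi-r\ip Q\phi\big),
\]
with the domain given by $\phi\in H^1(0,A)$ and $\phi(0)=\gamma\psi+\ip K\phi$. The eigenvectors of $G$ are the nonzero pairs $(\phi_0e^{-\lambda a},\psi)$ such that
\begin{equation}\label{eig}
(1-\hat K(\lambda))\phi_0=\gamma\psi,\qquad r\hat Q(\lambda)\phi_0+(\lambda+r+r\gamma)\psi=0,
\end{equation}
so its eigenvalues are the zeros of $\Delta_s$. By the spectral theory of eventually compact semigroups \cite[Section V.3]{EN}, there is an invariant splitting $X=X_+\oplus X_-$. The space $X_+$ is finite-dimensional and carries the eigenvalues $\Lambda(s)$, and $U(t)$ decays exponentially on $X_-$.

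We identify $x-\bar x(s)$ with $(\phi,\psi)$. The partial derivatives of $F$ at $(\bar x(s),r(s))$ are then $L=U(T)$ and $B=\int_0^TU(t)(-1,1)\dd t$, with components $L_\pm$ and $B_\pm$. At $s=S^*$, the derivative of $\ln(y/y^*)$ is $\Gamma(\phi,\psi)=\ip P\phi$. Appendix \ref{a:ctrb} proves:

\begin{lemma}\label{ctrb}
If $T$ is not resonant at $s\in[S^*,\Sin)$, then $(L_+,B_+)$ is controllable. If in addition $s=S^*$, then $(L_+,\Gamma|_{X_+})$ is observable.
\end{lemma}

\section{Key Lemmas}
The lemmas in this section are proved in Appendices \ref{a:harnack}-\ref{a:offset}. The first two produce a known state from an unknown one. We begin with a Harnack inequality, of the kind used in the theory of weak ergodicity \cite{I89}.

\begin{lemma}\label{harnack}
There is a time $t_H$ and, for each $R>0$, a compact set $\Omega_R\subset\XX$ such that the following holds for all $\varepsilon\in[0,1]$ and all inputs. If a solution of the $\varepsilon$-system in $\XX$ satisfies $\varepsilon y\le R$ on $[t-t_H,t]$, then $(f[t]/y(t),S(t))\in\Omega_R$.
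\end{lemma}

Set $\varepsilon(s)=\ip p{\bar f_s}\exp(T(D^*-r(s)))$. This function is continuous and positive on $[S^*,\Sin)$, and it tends to $0$ as $s\to\Sin$.

\begin{lemma}\label{settle}
Let $T>0$, and let $\Omega\subset\XX$ be compact. If $s<\Sin$ is close enough to $\Sin$ and $\varepsilon=\varepsilon(s)$, then the feedback
\begin{equation}\label{kmk}
D_i={\rm sat}\big(D^*+T^{-1}\ln(y(iT)/\varepsilon)\big)
\end{equation}
gives $\|x_i-\bar x(s)\|\to0$, uniformly over the initial states with $(f[0]/\varepsilon,S(0))\in\Omega$.
\end{lemma}

Formula \eqref{kmk} is the feedback of \cite{KMK} with the set point $\varepsilon$. The next two lemmas move the state from $\bar x(s)$ to the target. If the frequency of an unstable pair varies along the branch, then every large $T$ is resonant somewhere on the branch, so we cannot simply avoid resonances.

\begin{lemma}\label{exc}
There is a finite union $\EE$ of progressions $\{\tau,2\tau,\dots\}$ such that for all positive $T\notin\EE$:
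\begin{itemize}
\item[\rm(a)] neither $T$ nor $2T$ is resonant at $S^*$, and $T$ is not resonant at any $s$ close to $\Sin$;
\item[\rm(b)] the points $s\in[S^*,\Sin]$ at which $T$ is resonant are isolated, and at each of them $\Delta_s$ has no zero on the imaginary axis.
\end{itemize}
\end{lemma}

\begin{lemma}\label{transfer}
Let $T\notin\EE$, and let $s_0\in[S^*,\Sin)$ be a point at which $T$ is not resonant. Then every neighborhood of $x^*$ in $X$ can be reached from $\bar x(s_0)$ by a finite sequence of inputs $D_i\in(D_{\min},D_{\max})$.
\end{lemma}

Near the target we use a linear compensator. Its design is a standard modal construction; see \cite{L13} for the general linear theory.

\begin{lemma}\label{local}
Let $T\notin\EE$. There are a compensator with rational matrices
\begin{equation}\label{comp}
\xi_{i+1}=M_1\xi_i+M_2v_i,\qquad D_i=D^*+M_3\xi_i,\qquad \xi_i\in\R^{n_c},
\end{equation}
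an equivalent norm $|\cdot|_*$ on $X\times\R^{n_c}$, and constants $\rho_0>0$, $\eta_0\in(0,T)$, and $\alpha\in(0,1)$ with the following property. Set $W_i=|(x_i-x^*,\xi_i)|_*$. If $W_i\le\rho_0$ and $\theta_i\in[0,\eta_0]$, then
\[
D_i\in[D_{\min},D_{\max}],\qquad |u_i|+|v_i|\le CW_i,\qquad W_{i+1}\le\alpha W_i .
\]
\end{lemma}

The last lemma allows the controller to trust its samples. Call step $i$ \emph{$\delta$-quiet} if $|u_i|\le\delta$ and $|v_i|\le\delta$.

\begin{lemma}\label{offset}
Let $\rho>0$ and $0<\eta<T$. There are an integer $N\ge1$ and a nonempty open set $\mathcal O\subset(0,\eta)^N$ such that each $\omega=(\omega_0,\dots,\omega_{N-1})\in\mathcal O$ admits an integer $n\ge1$ with the following property. If the steps $j-n,\dots,j+n$ of a solution in $\XX$ are $(1/n)$-quiet, and $\theta_{j+2l}=\omega_l$ for $0\le l<N$, then $\|x_i-x^*\|<\rho$ for some $i\in[j,j+n]$.
\end{lemma}

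\section{Proof of Theorem \ref{th1}}\label{pf1}
Fix $T\notin\EE$ and the objects of Lemma \ref{local}. We may assume that $\eta\le\eta_0$. Choose $\rho>0$ such that $\|x-x^*\|<\rho$ and $|\xi|\le\rho$ imply $|(x-x^*,\xi)|_*\le\rho_0$. For this $\rho$, take $N$, $\omega$, and $n$ from Lemma \ref{offset}. Choose $\rho'\in(0,\rho]$ such that $|\xi|\le\rho'$ implies $|M_3\xi|\le1/n$ and $D^*+M_3\xi\in[D_{\min},D_{\max}]$. Fix an integer $n_0\ge t_H/T$.

The controller has five modes. It starts in the first and visits them in cyclic order. Offsets are zero except in the first mode. The parameters $\varepsilon\in(0,1]$, $n_1$, and $d_1,\dots,d_m$ are chosen below.
\begin{enumerate}
\item \emph{Regulate.} Run \eqref{comp} from $\xi=0$, repeating the offsets $\omega_0,0,\omega_1,0,\dots,\omega_{N-1},0$ periodically. Leave after the first step $i$ for which $|v_i|>1/n$ or $|\xi_{i+1}|>\rho'$. We call this event an \emph{alarm}.
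\item \emph{Flush.} Apply $D_{\max}$. Leave once $n_0$ consecutive steps of this mode have had $y(iT)\le\varepsilon$.
\item \emph{Grow.} Apply $D_{\min}$ as long as $y(iT)\le\varepsilon$. The first step with $y(iT)>\varepsilon$ belongs to the next mode.
\item \emph{Settle.} Apply \eqref{kmk} for $n_1$ steps.
\item \emph{Transfer.} Apply $d_1,\dots,d_m$.
\end{enumerate}
This is a finite-dimensional $(T,\eta)$-controller. By Lemma \ref{local}, there is $\rho_1\in(0,\rho_0]$ such that, if $W_i<\rho_1$ in the Regulate mode, then no further alarm occurs and $W_{i+l}\le\alpha^lW_i$ for all $l\ge0$. In this case we say that the solution is \emph{captured} at step $i$.

\begin{claim}\label{cl1}
Suppose that a Flush or Grow mode starts at time $t$, after arbitrary earlier inputs. Then it lasts at most $C_\varepsilon(1+w(x(0))+t)^2$. This holds for every $\varepsilon$ in the case of Flush, and for all small $\varepsilon$ in the case of Grow.
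\end{claim}
\begin{proof}
By (H1), $r_1=\max_{(0,\Sin]}r<D_{\max}$ and $r_2=\min_{[S^*,\Sin]}r>D_{\min}$. During Flush, Lemma \ref{basic}(c) gives
\[
y(t+l)\le C\exp\big(w(x(t))-(D_{\max}-r_1)l\big).
\]
During Grow, we have $y\le C\varepsilon$ by Lemma \ref{basic}(a), and hence $\mu(S)\ip qf\le C\varepsilon$ because $p$ is positive. For small $\varepsilon$, it follows that $\dot S\ge D_{\min}(\Sin-S^*)/2$ whenever $S\le S^*$. Thus, after a fixed time $l_0$, we have $S\ge S^*$ until the mode ends. Lemma \ref{basic}(c) then gives
\[
y(t+l_0+l)\ge c\exp\big(-w(x(t+l_0))+(r_2-D_{\min})l\big).
\]
In both cases the claim follows from Lemma \ref{basic}(d).
\end{proof}

\begin{claim}\label{cl2}
For any $\rho_1>0$, there are $n_1$ and rational numbers $\varepsilon,d_1,\dots,d_m$ such that Claim \ref{cl1} applies and modes {\rm2-5} take every state in $\XX$ to a state $x$ with $|(x-x^*,0)|_*<\rho_1$.
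\end{claim}
\begin{proof}
Let Settle start at time $iT$. The preceding $n_0$ samples are at most $\varepsilon$, so $y\le C\varepsilon\le C$ on $[iT-t_H,iT]$. Also $1<y(iT)/\varepsilon\le C$. By Lemma \ref{harnack} for the original system, $(f[iT]/\varepsilon,S(iT))$ lies in a compact set $\Omega\subset\XX$ that depends neither on the solution nor on $\varepsilon\in(0,1]$.

Choose $s_0$ so close to $\Sin$ that $T$ is not resonant at $s_0$, Lemma \ref{settle} applies to $\Omega$, and $\varepsilon=\varepsilon(s_0)\le1$ is small enough for Claim \ref{cl1}. By the intermediate value theorem, we can make $\varepsilon$ rational. Lemma \ref{transfer} gives inputs $d_1,\dots,d_m$ that take $\bar x(s_0)$ into the open set $\{x:|(x-x^*,0)|_*<\rho_1\}$. By continuity, they can be chosen rational, and they take a neighborhood of $\bar x(s_0)$ into the same set. By Lemma \ref{settle}, Settle ends in this neighborhood if $n_1$ is large.
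\end{proof}

We use the parameters from Claim \ref{cl2}. Let $j\ge n$ be a fixed multiple of $2N$. If there is no alarm in steps $0,\dots,j+n$, then these steps are $(1/n)$-quiet and $|\xi_i|\le\rho$ in each of them. Lemma \ref{offset} then gives $W_i\le\rho_0$ for some $i\le j+n$, after which $W_i$ decreases geometrically unless an alarm occurs. Hence, by a time that is independent of the solution, either the solution is captured or an alarm has occurred. In the second case, Claims \ref{cl1} and \ref{cl2} show that it is captured on its return to Regulate.

Therefore, for each $R$, all solutions with $w(x(0))\le R$ are captured by a common time. Let $\sigma=-T^{-1}\ln\alpha$. We use Lemma \ref{basic}(d) up to a fixed number of steps after capture, and Lemma \ref{basic}(e) from then on. This shows that the nondecreasing function
\[
\kappa_0(R)=\sup\big\{e^{\sigma t}w(x(t)):\ t\ge0,\ w(x(0))\le R\big\}
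\]
is finite. If $R$ is small, then $W_0\le CR$ and the solution is captured at step $0$, so Lemma \ref{basic}(e) gives $\kappa_0(R)\le CR$. Thus $\kappa_0$ has a majorant $\kappa\in\mathcal K_\infty$ that is linear near $0$. This proves \eqref{main}.\hfill$\square$

\section{Proof of Theorem \ref{th2}}
Fix a sequence $(\nu_l)_{l\ge0}$ in $(0,1)$ in which every finite string of rationals from $(0,1)$ occurs infinitely often. A \emph{program} consists of positive integers $n_0$ and $n_1$ and the following rational data: a number $\varepsilon\in(0,1]$, finitely many inputs $d_1,\dots,d_m\in[D_{\min},D_{\max}]$, matrices for \eqref{comp} of any size, and numbers $\eta'\in(0,\eta]$ and $\alpha'\in(0,1)$.

To run a program, we execute Flush, Grow, Settle, and Transfer, and then apply \eqref{comp} from $\xi=0$ with the offsets $\eta'\nu_0,0,\eta'\nu_1,0,\dots$. The run is aborted in two cases:
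\begin{itemize}
\item A Grow mode that started at step $i$ has lasted more than $2^i$ steps.
\item In step number $l=0,1,\dots$ of \eqref{comp}, either $\max\{|u|,|v|\}>(\alpha')^l$, or the computed input is outside $[D_{\min},D_{\max}]$. Such an input is not applied.
\end{itemize}
There are countably many programs. The controller runs them from a list in which each occurs infinitely often, moving to the next one whenever a run is aborted. This uses only the numbers in the statement of the theorem.

Now fix a model and an initial state. Every run uses at least one step, and every Flush ends, by the proof of Claim \ref{cl1}. Consider a program formed from the compensator of Lemma \ref{local}, with $\eta'\le\eta_0$ and $\alpha'\ge\alpha$, and from the parameters of Claim \ref{cl2}. If $\rho_1$ is small enough, this program never meets the second abort condition. By Claim \ref{cl1}, it does not meet the first if it starts late enough. Hence only finitely many runs are aborted.

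The last run may use a different program, so we must show that its success implies convergence. In that run, $u_i$ and $v_i$ tend to zero exponentially. Given $\rho>0$, apply Lemma \ref{offset} with the value $\eta'$ of that run. The open set $\mathcal O$ contains $\eta'$ times a rational string, and this string occurs infinitely often in $(\nu_l)$. Hence $\|x_i-x^*\|<\rho$ for infinitely many $i$. Let $I$ be the set of alternate steps in the final phase at which $\theta_i=0$. Since $\rho$ is arbitrary and $F$ is continuous, $\liminf_{i\in I}\|x_i-x^*\|=0$.

Because $2T$ is not resonant at $S^*$, Lemma \ref{ctrb} for the period $2T$ gives $H\in X_+$ such that $L^2-H\Gamma$ is Schur. For $i\in I$ and $x_i$ near $x^*$, we have $v_i=\Gamma(x_i-x^*)+O(\|x_i-x^*\|^2)$, and so
\[
x_{i+2}-x^*=(L^2-H\Gamma)(x_i-x^*)+O\big(\|x_i-x^*\|^2+|v_i|+|u_i|+|u_{i+1}|\big).
\]
In an equivalent norm and in a small ball around $x^*$, this gives
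\[
|x_{i+2}-x^*|\le\alpha''|x_i-x^*|+C(\alpha')^i
\]
with $\alpha''<1$. Starting from a large $i\in I$ with $x_i$ close to $x^*$, the sequence stays in the ball and converges exponentially. The same then holds at the other steps, and Lemma \ref{basic}(e) completes the proof.\hfill$\square$

\section{Proof of Theorem \ref{th3}}
(a) Let $z=e^{\lambda T}=e^{\lambda'T}$ for distinct $\lambda,\lambda'\in\Lambda(S^*)$. Then $|z|\ge1$, and the kernel of $L_+-z$ has dimension at least two. So there is a nonzero continuous complex linear functional $\ell$ on $X$ with $\ell L=z\ell$ and $\ell(B)=0$.

Suppose that every $x(0)\in\XX$ with small $w_0=w(x(0))$ admits inputs for which $w(x(t))\le Ce^{-\sigma t}w_0$. With $h=\min\{T,A\}$, formula \eqref{char} gives
\[
hu_i=\ln\frac{f(iT,0)}{f^*(0)}-\ln\frac{f(iT+h,h)}{f^*(h)} .
\]
Hence $\|x_i-x^*\|+|u_i|\le Ce^{-\sigma iT}w_0$, and Taylor's formula yields
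\[
\ell(x_{i+1}-x^*)=z\,\ell(x_i-x^*)+O(e^{-2\sigma iT}w_0^2).
\]
Dividing by $z^{i+1}$ and summing over $i\ge0$ gives $\ell(x(0)-x^*)=O(w_0^2)$. Near $x^*$, the set $\XX$ is a smooth hypersurface in $C^0\times\R$, so $\ell$ vanishes on its tangent space at $x^*$. That space contains the domain of $G$, which is dense in $X$. Thus $\ell=0$, a contradiction. A model with resonant periods is given in Section \ref{example}.

(b) Suppose that a $(T,0)$-controller achieves \eqref{main}. The solution starting at $x^*$ stays there, so the controller answers the samples $y^*,y^*,\dots$ with $D^*,D^*,\dots$. A hidden solution would therefore be a closed-loop solution, contradicting \eqref{main}.

Conversely, suppose that there is no hidden solution. Then, for each $\rho>0$, the conclusion of Lemma \ref{offset} holds for some $n$ when all offsets are zero. Otherwise, Step 1 of Appendix \ref{a:offset} would give a solution with $D\equiv D^*$, $y(iT)=y^*$, and $\|x_i-x^*\|\ge\rho$ for all $i\ge0$, and this solution would be hidden. The proof in Section \ref{pf1} now applies with zero offsets.\hfill$\square$

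\section{Example}\label{example}
Take $A=3$, $\beta=0$, $p\equiv1$, $\mu(S)=S/(1+S)$, and $S^*=1$. Let $K$ and $Q$ be Lipschitz probability densities supported near $a=2$ and $a=1$, respectively, and set $k(a)=2e^aK(a)$ and $q(a)=e^aQ(a)$. Then $D^*=1$, $K_{S^*}=K$, $Q_{S^*}=Q$, and $\gamma(S^*)=(\Sin-1)/2$. Assumptions (H1) and (H2) hold if $0<D_{\min}<1$ and $D_{\max}>r(\Sin)$.

As $\Sin\to\infty$ and the supports shrink, $\Delta_{S^*}/\gamma(S^*)$ converges locally uniformly to $1-e^{-2\lambda}+e^{-\lambda}$. This function has zeros with real part $\ln((1+\sqrt5)/2)>0$ and imaginary parts $\pm\pi$. By Hurwitz's theorem, for narrow supports and large $\Sin$, the set $\Lambda(S^*)$ contains a nonreal pair $\lambda,\bar\lambda$ with positive real part. The target is then exponentially unstable, and all positive multiples of $\pi/|{\rm Im}\,\lambda|$ are resonant. Theorems \ref{th1} and \ref{th2} apply to this model for arbitrarily large $T$, although the linearization amplifies some perturbations by $e^{T{\rm Re}\,\lambda}$ per period.

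\section{Conclusions}
Under (H1) and (H2), global stabilization from arbitrarily sparse biomass samples survives the addition of substrate dynamics, if one avoids a discrete set of periods and allows small sampling offsets. The ergodic theorem still applies near washout, where it turns an unknown state into a known one. It would be useful to find the smallest possible exceptional set, to treat unbounded ages, and to determine how the tolerable measurement noise decreases with $T$.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendices}

\section{Proof of Lemma \ref{basic}}\label{a:basic}
Set $Y(t)=\ip k{f[t]}$, so that $b=\mu(S)Y$. By \eqref{char},
\begin{equation}\label{volt}
Y(t)=\int_0^tk(t-l)e^{-\int_l^tD}b(l)\dd l+e^{-\int_0^tD}g(t),\qquad g(t)=\int_0^Ak(a+t)f(0,a)\dd a .
\end{equation}
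There is a similar formula for $\ip q{f[t]}$. Together with the integrated substrate equation, this is a Volterra system for $(Y,S)$. It has a unique local solution by the contraction principle.

(a) The density stays positive because $k\ge0$ and $k\ne0$. Since $0\le\mu(S)\le CS$, the substrate stays in $(0,\Sin]$. Since $b\le C\|f[t]\|_{L^1}$, we have $\|f[t']\|_{L^1}\le e^{C(t'-t)}\|f[t]\|_{L^1}$. This gives global existence, and also the bound on $y$, because $p$ lies between two positive constants.

(b) The Volterra system is a smooth equation for $(Y,S)\in C^0([0,t_1];\R^2)$, with parameters in $X\times\R^2$. Its linearization in $(Y,S)$ is a linear Volterra system, which is uniquely solvable. So the implicit function theorem applies. For bounded variations of $x(0)$ in $X$, the variations of $S$ are uniformly Lipschitz. Those of $Y$ are bounded and equicontinuous, by \eqref{volt} and the continuity of translations of $k$ in $L^2$. For $t\ge A$, the profile $f[t]$ is determined by $b$, so compactness follows from the Arzel\`a-Ascoli theorem.

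(c) The hypothesis says that $\mu(S(t))\hat k(r_0)\le1$. Thus the stated bound is a supersolution of \eqref{pde}-\eqref{bc}, viewed as a linear problem with $S$ given. Since the kernel in \eqref{volt} is nonnegative, supersolutions dominate solutions. The reversed statement is proved in the same way.

(d) Let $h=1+w(x(0))+t$. On $[0,t]$ we have $\|f\|_{L^1}\le e^{Ch}$, so $\dot S\ge D_{\min}(\Sin-S)-e^{Ch}S$, and hence $S\ge e^{-Ch}$. Analyticity gives $\mu(s)\ge cs^j$ for some integer $j$. Since $k$ is positive on an interval of positive ages, the Lotka-Sharpe equation gives $r(s)\ge-C(1+|\ln s|)$. Thus $-Ch\le r(S)\le D_{\max}$ on $[0,t]$, and both halves of (c) give $|\ln f(t,a)|\le Ch^2$.

(e) By (b), $|\ln(b(t)/f^*(0))|+|\ln(S(t)/S^*)|\le C_\sigma\rho e^{-\sigma t}$. By \eqref{char}, the quantity
\[
\ln\frac{f(t,a)}{f^*(a)}+\int_{\max\{0,t-a\}}^t(D-D^*)
\]
equals $\ln(b(t-a)/f^*(0))$ if $a\le t$. Otherwise $t<A$, and its modulus is at most $w(x(0))$. This gives the estimate.

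\section{Proof of Lemma \ref{ctrb}}\label{a:ctrb}
We use the criterion of Kalman, Ho, and Narendra \cite{KHN}. It states that a real finite-dimensional system remains controllable, or observable, under sampling and holding with period $T$ if $\lambda\mapsto e^{\lambda T}$ is injective on its spectrum. It therefore suffices to check the Hautus conditions for $G$ at each $\lambda\in\Lambda(s)$.

Let $\ell(\phi,\psi)=\ip\chi\phi+\nu\psi$ satisfy $\ell G=\lambda\ell$ on the domain of $G$, and $\ell(-1,1)=0$. The second condition says that $\ip\chi1=\nu$. The vector $(1,0)$ is in the domain, and $G(1,0)=(0,-r)$. Hence $(\lambda+r)\nu=0$, so $\nu=\ip\chi1=0$. Consequently, $\ip\chi{\phi'+\lambda\phi}=0$ for all $(\phi,\psi)$ in the domain.

If $\gamma\ne0$, then every $\phi\in H^1$ occurs, so $\chi=0$. If $\gamma=0$, then $\Delta_s(\lambda)=(\lambda+r)(1-\hat K(\lambda))$, which forces $\lambda=0$. The domain condition then reads $\ip{K^\sharp}{\phi'}=0$. Thus $\chi$ is a multiple of $K^\sharp$, and $\ip\chi1=0$ again gives $\chi=0$. This proves controllability.

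If $\phi_0=0$ in \eqref{eig}, then $\gamma\psi=0$ and $(\lambda+r)\psi=0$, so $\psi=0$. Hence every eigenvector for $\lambda\in\Lambda(S^*)$ has $\phi_0\neq0$. Its image under $\Gamma$ is $\phi_0\hat P(\lambda)$, which is nonzero by (H2). This proves observability.

\section{Proof of Lemma \ref{harnack}}\label{a:harnack}
Constants in this proof may depend on $R$. On the given interval, $|\dot S|\le C$ and $\dot S\ge D_{\min}(\Sin-S)-CS$. After one unit of time, $S$ and $\mu(S)$ therefore lie between two positive constants. Call that moment time $0$. By \eqref{volt}, $c(g+k*b)\le b\le C(g+k*b)$, and iteration gives
\[
\sum_{j\ge0}c^{j+1}k^{*j}*g\ \le\ b\ \le\ \sum_{j\ge0}C^{j+1}k^{*j}*g .
\]
The function $g\ge0$ is supported in $[0,A]$, and $m=\int_0^Ag>0$. The sum $\sum_{j\ge1}C^{j+1}k^{*j}$ is locally bounded. If $k>0$ on $(a_1,a_2)$, then $k^{*j}>0$ on $(ja_1,ja_2)$. So the continuous function $\sum_{j\ge2}c^{j+1}k^{*j}$ is positive on a half-line $[t_0,\infty)$, where $t_0>0$ depends only on $k$. With $t_1=t_0+3A$, we conclude that
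\[
cm\le b(t)\le Cm\quad\text{for }t\in[t_1-2A,t_1].
\]
Hence $f(t,a)/m$ lies between two positive constants for $t\in[t_1-A,t_1]$. On this interval, the identity
\begin{equation}\label{Ydot}
\dot Y(t)=k(0)f(t,0)-k(A)f(t,A)+\ip{k'-D(t)k}{f[t]}
\end{equation}
gives a uniform Lipschitz bound for $b/m$. Therefore $f[t_1]/y(t_1)$ has a uniform Lipschitz bound and lies between two positive constants, and $S(t_1)\ge c$. The elements of $\XX$ with these bounds form a compact set. The lemma follows with $t_H=1+t_1$.

\section{Proof of Lemma \ref{settle}}\label{a:settle}
Divide $f$ by $\varepsilon$. The closed loop becomes the $\varepsilon$-system with $D_i={\rm sat}(D^*+T^{-1}\ln y(iT))$. Its period map $\Phi_\varepsilon$ is also defined for $\varepsilon=0$. Let $r^\circ=r(\Sin)$ and $y^\circ=\exp(T(r^\circ-D^*))$. Let $x^\circ=(f^\circ,\Sin)$, where $f^\circ$ is the multiple of $e^{-r^\circ a}$ with output $y^\circ$. In terms of $z_i=\ln(y(iT)/y^\circ)$, the feedback is $D_i={\rm sat}(r^\circ+z_i/T)$. Thus $x^\circ$ is a fixed point of $\Phi_0$, and the saturation is inactive near it.

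\emph{Step 1: every orbit of $\Phi_0$ in $\XX$ tends to $x^\circ$.} For $\varepsilon=0$, we have $S(t)\to\Sin$. For $t\ge t_H$, the function
\[
\phi(l,a)=\frac{f(t+l,a)}{y(t)f^\circ(a)}\exp\Big(\int_t^{t+l}(D-r^\circ)\Big)
\]
solves the problem in Lemma \ref{erg} with $K=K_{\Sin}$, except that its boundary condition has the factor $\mu(S(t+l))/\mu(\Sin)$. By Lemma \ref{harnack}, $\phi[0]$ lies between two positive constants that are independent of $t$, and so does $\Pi(\phi[0])$. Gronwall's inequality gives $\phi[l]-V(l)\phi[0]\to0$ as $t\to\infty$, for each fixed $l$.

Take first $l$ and then $t$ large. By Lemma \ref{erg}, both $\phi[l]$ and $\phi[l+T]$ are then arbitrarily close in $L^2$ to the constant $\Pi(\phi[0])$. It follows that $f[t]/y(t)\to f^\circ/y^\circ$ in $L^2$, and that $z_{i+1}=z_i-T(D_i-r^\circ)+o(1)$. As in \cite[Claim 1]{KMK}, the feedback formula now gives
\[
|z_{i+1}|\le\max\{0,|z_i|-\delta\}+o(1),\qquad \delta=T\min\{D_{\max}-r^\circ,\ r^\circ-D_{\min}\}>0 .
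\]
Hence $z_i\to0$, and so $x_i\to x^\circ$ in $X$.

\emph{Step 2: the derivative of $\Phi_0$ at $x^\circ$ is Schur.} It is block triangular, and it multiplies the variation of $S$ by $e^{-r^\circ T}$. On variations $(f^\circ\phi,0)$, it acts by $\phi\mapsto V(T)\phi-\ip{pf^\circ}\phi/y^\circ$. This operator annihilates the constants. On the quotient by the constants it agrees with $V(T)$, which is Schur there by Lemma \ref{erg}.

\emph{Step 3: perturbation.} We argue as in \cite{SW99}. By Step 2 and Lemma \ref{basic}(b), there is a closed ball $\mathcal B$ around $x^\circ$, in an equivalent norm, that $\Phi_\varepsilon$ maps into its own interior as a strict contraction for all small $\varepsilon\ge0$. By Step 1 and compactness, some iterate $\Phi_0^j$ maps $\Omega$ into the interior of $\mathcal B$. By continuity, $\Phi_\varepsilon^j(\Omega)\subset\mathcal B$ for small $\varepsilon$.

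Finally, $(\bar f_s/\varepsilon(s),s)$ is a fixed point of $\Phi_{\varepsilon(s)}$, by the definition of $\varepsilon(s)$, and it tends to $x^\circ$ as $s\to\Sin$. For $s$ close to $\Sin$, it is therefore the unique fixed point in $\mathcal B$, and it attracts $\Omega$ uniformly.

\section{Proof of Lemma \ref{exc}}\label{a:exc}
Since $K_s$ is Lipschitz on $[0,A]$, we have $\Delta_s(\lambda)=\lambda+O(1)$ for ${\rm Re}\,\lambda\ge0$, uniformly in $s\in[S^*,\Sin]$. So all the sets $\Lambda(s)$ lie in one disc centered at $0$. Let
\[
Z=\{s\in[S^*,\Sin]:\ \Delta_s(\lambda)=\Delta_s(-\lambda)=0\text{ for some }\lambda\in\mathbb C\}.
\]
By conjugate symmetry, $Z$ contains every $s$ for which $\Delta_s$ has a zero on the imaginary axis. We show that $Z$ is finite.

Given $s_1$, choose a larger concentric disc whose boundary contains no zero of $\Delta_{s_1}$. For $s$ near $s_1$, list the zeros $\lambda_j$ of $\Delta_s$ in this disc with multiplicity. Symmetric entire functions of these zeros are analytic in $s$, by the residue theorem. Near $s_1$, the set $Z$ is the zero set of the analytic function $\prod_{j,l}(\lambda_j+\lambda_l)$. Hence $Z$ is either finite or all of $[S^*,\Sin]$.

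Since $\gamma(\Sin)=0$, the set $\Lambda(\Sin)$ consists of a simple zero at $0$. For $s$ near $\Sin$, the set $\Lambda(s)$ therefore lies in a small disc centered at $0$ in which $\Delta_s$ has exactly one zero. In particular, no period is resonant at such an $s$. Moreover, $s\in Z$ would force $0=\Delta_s(0)=r(s)\gamma(s)$. This fails for $s<\Sin$ close to $\Sin$, because $\mu$ is analytic and nonconstant. Thus $Z$ is finite.

Let $Z'$ consist of $Z$, the point $S^*$, and one point from each component of $[S^*,\Sin]\setminus Z$. Define
\[
\EE=\{T>0:\ T\text{ is resonant at a point of }Z',\text{ or }2T\text{ is resonant at }S^*\}.
\]
For $\lambda\neq\lambda'$, the equation $e^{\lambda T}=e^{\lambda'T}$ holds exactly when ${\rm Re}\,\lambda={\rm Re}\,\lambda'$ and $T$ is a multiple of $2\pi/|\lambda-\lambda'|$. So $\EE$ has the required form, and (a) holds.

Let $T\notin\EE$. Then $T$ is not resonant on $Z$. On a component of the complement of $Z$, no zero meets the imaginary axis. Let $h(z)=(e^{zT}-1)/z$, with $h(0)=T$, and now let $\lambda_j$ run through $\Lambda(s)$ with multiplicity. The function $\prod_{j,l}h(\lambda_j-\lambda_l)$ is analytic on the component and vanishes exactly where $T$ is resonant. It is nonzero at a point of $Z'$, so its zeros are isolated. This proves (b).

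\section{Proof of Lemma \ref{transfer}}\label{a:transfer}
Let $\mathcal R(s)$ be the closure in $X$ of the set of states reachable from $\bar x(s)$ by finite sequences of inputs in $(D_{\min},D_{\max})$. Write $s'\leadsto s''$ if $\bar x(s'')\in\mathcal R(s')$. This relation is transitive, by the continuity of $F$. Call $s$ \emph{regular} if $T$ is not resonant at $s$. We show that each $s\in[S^*,s_0]$ has a neighborhood in which $s'\leadsto s''$ whenever $s'$ is regular.

\emph{Case 1: $s$ is regular.} By Lemma \ref{ctrb}, there is a continuous linear functional $J$ such that $L+BJ$ is Schur. Since $F$ is $C^1$, there are an equivalent norm, constants $\alpha_1<1$ and $\delta>0$, and a neighborhood $\mathcal W$ of $(\bar x(s),r(s))$ such that
\begin{equation}\label{track}
|F(x,D+J(x-z))-F(z,D)|\le\alpha_1|x-z|\quad\text{if }(z,D)\in\mathcal W\text{ and }|x-z|\le\delta .
\end{equation}
By (H1), we can also arrange that all these inputs lie in $(D_{\min},D_{\max})$. For $s'$ and $s''$ near $s$, iterate \eqref{track} from $x=\bar x(s')$ with $(z,D)=(\bar x(s''),r(s''))$. This gives $s'\leadsto s''$.

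\emph{Case 2: $s$ is not regular.} By Lemma \ref{exc}(b), $L$ has no spectrum on the unit circle. Let $s_i=s'$ for $i<0$ and $s_i=s''$ for $i\ge0$; this notation is used only within the present case. On the space $c_0$ of two-sided sequences in $X$ that tend to zero at both ends, consider the equation
\[
\bar x(s_{i+1})+\zeta_{i+1}-F\big(\bar x(s_i)+\zeta_i,\,r(s_i)\big)=0\qquad(i\in\mathbb Z).
\]
Its left side is a $C^1$ function of $(\zeta,s',s'')$ with values in $c_0$, and it vanishes at $(0,s,s)$. The derivative in $\zeta$ there is $\zeta\mapsto(\zeta_{i+1}-L\zeta_i)_i$. This operator is invertible: sum the $X_-$ component over the past and the $X_+$ component over the future. For $s'$ and $s''$ near $s$, the implicit function theorem therefore gives a trajectory $z_i=\bar x(s_i)+\zeta_i$, with inputs $r(s_i)$, that connects $\bar x(s')$ at $-\infty$ to $\bar x(s'')$ at $+\infty$.

Let $s'$ be regular, and use \eqref{track} at $s'$. There is $j$ such that $(z_i,r(s'))\in\mathcal W$ for all $i\le-j$. For large $l>j$, start at $x_{-l}=\bar x(s')$ and apply $D_i=r(s')+J(x_i-z_i)$ for $-l\le i<-j$. Then $|x_{-j}-z_{-j}|\le|\zeta_{-l}|$, which tends to zero as $l\to\infty$. Hence $z_{-j}\in\mathcal R(s')$. By the continuity of $F$, all later $z_i$ lie in $\mathcal R(s')$, and so does their limit $\bar x(s'')$.

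Cover $[S^*,s_0]$ by the neighborhoods just obtained. The endpoints are regular, and regular points are dense by Lemma \ref{exc}(b). So we can join $s_0$ to $S^*$ by a finite chain of regular points whose gaps are less than a Lebesgue number of the cover. Transitivity gives $s_0\leadsto S^*$.

\section{Proof of Lemma \ref{local}}\label{a:local}
First consider the linear system $z_{i+1}=Lz_i+Bu_i$, $v_i=\Gamma z_i$. By Lemma \ref{ctrb}, there are $J$ and $H$ such that $L_++B_+J$ and $L_+-H\Gamma$ are Schur on $X_+$. The numbers $g_j=\Gamma L_-^{j-1}B_-$ decay exponentially. Use the compensator
\[
u_i=J\tilde z_i,\qquad \tilde z_{i+1}=L_+\tilde z_i+B_+u_i+H\Big(v_i-\Gamma\tilde z_i-\sum_{j=1}^mg_ju_{i-j}\Big),
\]
whose state consists of $\tilde z_i\in X_+$ and the last $m$ inputs.

The closed-loop operator differs from $L\oplus0$ by an operator of finite rank, so one of its powers is compact. To prove that it is Schur, it suffices to exclude an eigenvalue $\zeta$ with $|\zeta|\ge1$. For a corresponding eigenvector, the stored inputs are $\zeta^{-j}u$ and $z_-=(\zeta-L_-)^{-1}B_-u$. The error $d=z_+-\tilde z$ then satisfies
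\[
(\zeta-L_++H\Gamma)d=-H\sum_{j>m}g_j\zeta^{-j}u,\qquad (\zeta-L_+-B_+J)z_+=-B_+Jd .
\]
Since $u=J(z_+-d)$, we get $|u|\le C|u|\sum_{j>m}|g_j|$, where $C$ is independent of $m$ and $\zeta$. For large $m$ this forces $u=0$, and then the eigenvector is zero. Hence the closed loop is a strict contraction in an equivalent norm. It remains one after a small change that makes the matrices rational.

For the nonlinear system, Lemma \ref{basic}(b) gives, uniformly in $\theta_i\in[0,T]$,
\[
v_i=\Gamma U(\theta_i)(x_i-x^*)+O\big(\theta_i|u_i|+\|x_i-x^*\|^2+u_i^2\big).
\]
The adjoint semigroup on the Hilbert space $X$ is strongly continuous, so $\Gamma U(\theta)\to\Gamma$ in norm as $\theta\to0$. Therefore the nonlinear closed-loop map differs from the linear one by an arbitrarily small multiple of $W_i$, once $\rho_0$ and $\eta_0$ are small. This proves the lemma.

\section{Proof of Lemma \ref{offset}}\label{a:offset}
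\emph{Step 1: limits of quiet solutions.} Suppose that steps $j-n,\dots,j+n$ are $1$-quiet. By Lemma \ref{basic}(a), $y$ lies between two fixed positive constants on $[(j-n+1)T,(j+n)T]$. By Lemma \ref{harnack}, $x(t)$ lies in a fixed compact set $\Omega^*\subset\XX$ on this interval, except possibly during its first $t_H$ units of time.

Now take a sequence of solutions with $(1/n)$-quiet windows of this form, where $n\to\infty$, and shift each $j$ to $0$. By a diagonal argument and Lemma \ref{basic}(b), a subsequence converges at each time to a solution with $D\equiv D^*$ that is defined on $\R$ and stays in $\Omega^*$. Let $\mathcal A$ be the set of all values of all solutions with these properties. The same diagonal argument shows that $\mathcal A$ is compact. Every time-$t$ map for $D\equiv D^*$ takes $\mathcal A$ onto itself.

\emph{Step 2: the output along such a solution is analytic in time.} This argument is due to Nussbaum \cite{N73}. Let $z=(Y,S)$. Since $f(t,a)=e^{-D^*a}\mu(S(t-a))Y(t-a)$, equations \eqref{ode} and \eqref{Ydot} take the form $\dot z=\mathcal G(z)$. Here $\mathcal G$ acts in the Banach space of bounded continuous functions $\R\to\mathbb C^2$. It commutes with translations and is holomorphic near $z$.

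Both $z$ and $\dot z$ are bounded and Lipschitz. Hence the curve $l\mapsto z(\cdot+l)$ is differentiable in this Banach space and solves the ODE ${\rm d}\zeta/{\rm d}l=\mathcal G(\zeta)$. By existence and uniqueness for holomorphic ODEs, the curve is analytic near $l=0$. For each $t$, the value $y(t+l)$ is a holomorphic functional of this curve, so $y$ is analytic on $\R$.

\emph{Step 3: only $x^*$ has $y\equiv y^*$.} If $y\equiv y^*$ on $\R$, then the bounded continuous function $b-f^*(0)$ has zero convolution with $P$. Wiener's theorem \cite[Chapter 9]{R91} says that the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1(\R)$. By (H2), it follows that $b\equiv f^*(0)$. Then $f[t]\equiv f^*$ and $\mu(S)\equiv\mu(S^*)$, so $\dot S=-D^*(S-S^*)$. Boundedness on $\R$ gives $S\equiv S^*$.

Let $h(x,\theta)$ be the value of $y(\theta)-y^*$ for the initial state $x$ and the input $D^*$, and let $\mathcal A'=\{x\in\mathcal A:\|x-x^*\|\ge\rho\}$. We have shown that $h(x,\cdot)$ has finitely many zeros in $[0,\eta]$ for each $x\in\mathcal A'$. Since $\mathcal A'$ is compact and $x\mapsto h(x,\cdot)$ is continuous in the sup norm,
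\begin{equation}\label{small}
m(\delta)=\sup_{x\in\mathcal A'}{\rm meas}\{\theta\in[0,\eta]:|h(x,\theta)|\le\delta\}\longrightarrow0\quad\text{as }\delta\to0 .
\end{equation}
Here $m=0$ if $\mathcal A'$ is empty.

\emph{Step 4: counting.} Ma\~n\'e's theorem \cite{M81} states that a compact subset of a Banach space has finite upper box dimension if it is contained in its own image under a $C^1$ map that is defined near it and has compact derivative on it. By Lemma \ref{basic}(b), this applies to $\mathcal A$ and the time-$A$ map. So there is $d$ such that, for every $\varrho\in(0,1]$, the set $\mathcal A$ is covered by at most $C\varrho^{-d}$ sets of diameter at most $\varrho$.

Let $\Psi$ be the time-$2T$ map. Let $C_0\ge1$ be a Lipschitz constant on $\mathcal A$ for $\Psi$ and for all $h(\cdot,\theta)$ with $\theta\in[0,\eta]$. Define the compact sets
\begin{align*}
\mathcal A_N&=\{x\in\mathcal A:\ \Psi^l(x)\in\mathcal A'\text{ for }0\le l<N\},\\
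\mathcal B_N&=\{\omega\in[0,\eta]^N:\ \text{some }x\in\mathcal A_N\text{ has }h(\Psi^l(x),\omega_l)=0\text{ for }0\le l<N\}.
\end{align*}
Cover $\mathcal A_N$ by at most $C(C_0^N/\delta)^d$ nonempty subsets of diameter at most $\delta C_0^{-N}$, and choose one point in each. If $\omega\in\mathcal B_N$, then one of the chosen points $x'$ satisfies $|h(\Psi^l(x'),\omega_l)|\le\delta$ for all $l<N$. Therefore
\[
{\rm meas}\,\mathcal B_N\le C\delta^{-d}\big(C_0^d\,m(\delta)\big)^N .
\]
By \eqref{small}, we can fix $\delta\in(0,1]$ such that $C_0^dm(\delta)\le\eta/2$. For large $N$, we then have ${\rm meas}\,\mathcal B_N<\eta^N$. Hence $\mathcal O=(0,\eta)^N\setminus\mathcal B_N$ is open and nonempty.

Let $\omega\in\mathcal O$. If no $n$ had the property stated in the lemma, then Step 1 would give a limit solution with $x(0)\in\mathcal A_N$ and $y(2lT+\omega_l)=y^*$ for all $l<N$. This would mean that $\omega\in\mathcal B_N$, a contradiction.

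\end{document}
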